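# SketchSecAgg: A Byzantine-Resistant Secure Aggregation Scheme with Asymptotically Optimal Communication Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose `SketchSecAgg`, a single-server secure aggregation scheme for $N$ users, of whom up to $A$ are Byzantine, up to $D$ drop out, and up to $T\ge A$ collude with the server. Let $K=N-A-D-T$. For updates of large length $L$, each user sends $(1+o(1))NL/K$ symbols and the server receives $(1+o(1))(1+T/K)L$ symbols. Unless almost all users drop out, both loads are $O(L)$, even where those of `ByzSecAgg` grow as $NL$. The scheme ramp-shares each update once and runs multi-Krum privately on verified random sketches. It needs no trusted setup and discloses no distances. We prove that both leading constants are optimal among interactive schemes with information-theoretic privacy, when at least $K$ finely quantized updates are averaged. We also prove that computing exact pairwise distances can require $\Omega(NL)$ symbols per user.

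## I. Introduction

In federated learning, a server trains a model by repeatedly averaging updates that users compute from their own data. A single update can expose the data behind it, so secure aggregation protocols let the server learn the average and hide its terms [2]. For honest-but-curious users, the cost of this task is well understood. `SwiftAgg+` [3] uses ramp sharing [4] to reach a per-user load of $NL/(N-T-D)$. Yi et al. [5] determine the capacity of a two-phase model without dropouts in which key distribution is counted.

Byzantine users make the task harder, since poisoned updates must be filtered out without being seen. `BREA` [6] computes pairwise distances on Shamir shares and applies multi-Krum [7]. The closest work to this paper is `ByzSecAgg`, by Jahani-Nezhad, Maddah-Ali and Caire [1]. It cuts each update into $K_0\le (N-D+1)/2-A-T$ parts and ramp-shares it twice, so that inner products of shares encode the distances. Multiplying shares doubles their degree, and error correction spends two shares per Byzantine user. The per-user load therefore rises to $NL$ as $N$ approaches $2A+2T+D+1$.

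Later work has taken several directions. `RFLPA` [8] applies packed sharing to a rule that compares updates with a reference held by the server. Information-theoretic privacy is obtained for such rules in [9], and for heterogeneous data in [10]. Random projections speed up robust aggregation with two servers in [11], and without privacy in [12]. To our knowledge, the optimal loads of the problem posed in [1] have not been determined.

In this paper, we propose `SketchSecAgg`, which never multiplies long shares. It proceeds as follows:

- Each user ramp-shares its update once, with the largest degree that the surviving honest users can interpolate. Complaints are settled on short segments, so they cost little.
- After the updates are committed, the server draws a random linear sketch. Each user shares its own sketch, and the others verify it against their ramp shares.
- The users evaluate multi-Krum on the shared sketches and reveal only the selected set.
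- The server downloads just enough verified shares of the selected sum.

Table I compares the loads. Ours are those of `SwiftAgg+` with $A+D$ dropouts. To leading order, a Byzantine user thus costs no more than a dropout, and outlier detection is free.

**Table I.** Coefficient of $L$ in the loads, for $A\le T$ and $K=N-A-D-T$.

| Approach | Server | Per user |
|---|---|---|
| `BREA` [6] | $2A+T+1$ | $N$ |
| `ByzSecAgg` [1] | $1+(2A+T)/K_0$ | $\min(2N/K_0,N)$ |
| `SketchSecAgg` (Theorem 1) | $1+T/K$ | $N/K$ |
| Lower bound, at least $K$ updates averaged (Theorem 2) | $1+T/K$ | $N/K$ |

The individual tools are known and are credited where they appear. The contribution is a scheme that withstands all faults at these rates, together with the lower bounds. The gain concerns long updates: our additive terms and number of rounds exceed those of [1].

**Notation.** We write $[N]=\{1,\dots,N\}$ and
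$$n=N-A-D,\qquad \bar T=\max(A,T),\qquad K=n-\bar T.$$
Elements of $\mathbb F_p$ are identified with integers in $(-p/2,p/2)$. Entropies are in base $p$. All size parameters, and $\log p$, are polynomially bounded in the security parameter $\kappa$.

## II. Problem Formulation

The server minimizes a cost $\mathfrak L\ge0$ on $\mathbb R^L$. In each iteration, the honest users draw i.i.d. unbiased estimates $\mathbf w_i\in[-\tau,\tau]^L$ of the gradient $\mathbf g$, with $\mathbb E\|\mathbf w_i-\mathbf g\|^2\le L\sigma^2$. As in [1], user $i$ rounds $q\mathbf w_i$ stochastically and without bias. This gives an integer vector $\mathbf x_i$ with entries bounded by the integer $B=\tau q$, and
$$\mathbb E\|\mathbf x_i/q-\mathbf g\|^2\le\sigma_q^2\triangleq L\sigma^2+L/(4q^2).$$

Communication is synchronous. Users have private authenticated links to each other and to the server, and the server speaks by broadcast. To *publish* a value is to have the server broadcast it. Earlier broadcasts determine which messages are due and their lengths, and other messages are ignored. The parties have independent coins and a public random string, but no pre-shared secrets.

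### A. Threat Model

A nonuniform probabilistic polynomial-time attacker controls a fixed set of at most $A$ Byzantine users. The other users are *honest*. The attacker may make up to $D$ of them drop out at any moment. Honest users that never drop out are *reliable*, and there are at least $n$ of them. The server follows the protocol. For correctness, the attacker may know all updates.

Privacy is required against a fixed coalition $\mathcal T$ of at most $T\ge1$ users, with or without the server. A Byzantine user could forward its view to anyone. We therefore count it in $\mathcal T$, unless its only deviation is to fall silent.

### B. Security Model

We assume that discrete logarithms (DL) are hard in a group of prime order $p>2^{2\kappa}$, whose elements occupy $O(1)$ symbols. The public string supplies random generators $h_0,h_1,\dots$, and nobody holds a trapdoor. We use the Pedersen commitment [13]
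$$\mathrm{Com}(\mathbf v;r)=h_0^r\prod_t h_t^{v_t}.$$
Under the DL assumption, an efficient algorithm finds two openings of one commitment with negligible probability. The assumption also yields a pseudorandom generator [14], which we use only to expand public coins.

### C. The Goals

**1. Correctness:** Except with negligible probability, the execution fixes a set $\mathcal P$ containing all reliable users, and integer vectors $(\mathbf x_i)_{i\in\mathcal P}$. The vector of an honest member is its quantized update. The server obtains a set $\mathcal U\subseteq\mathcal P$ of size $m$ and the integer sum $\boldsymbol\Sigma=\sum_{i\in\mathcal U}\mathbf x_i$.

**2. Robustness against Byzantine Adversaries:** The estimate $\hat{\mathbf g}=\boldsymbol\Sigma/(mq)$ should be $(\gamma,A)$-Byzantine resilient [7]. For this it suffices that $\langle\mathbb E\hat{\mathbf g},\mathbf g\rangle\ge(1-\sin\gamma)\|\mathbf g\|^2>0$ and $\mathbb E\|\hat{\mathbf g}\|^r\le c\,\mathbb E\|\mathbf x_i/q\|^r$ for $r=2,3,4$, an honest $i$, and a constant $c$.

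**3. Privacy Constraint:** A simulator, possibly inefficient, must reproduce the coalition's view up to negligible statistical distance. It is given only the updates of $\mathcal T$. It runs the attacker and names $\mathcal P$, the vectors of $\mathcal P\cap\mathcal T$, and the public coins of the selection rule. It is then told $\mathcal U$, and also $\boldsymbol\Sigma$ if the server is in the coalition. (The selected set is broadcast in [1] as well.)

**Definition 1 (Average per-user communication load).** Let $c_{ij}$ be the largest number of symbols that user $i$, when honest, sends to party $j$ in any execution, where $j=0$ is the server. Then $R_{\rm user}=\frac1N\sum_{i\in[N]}\sum_{j\ne i}c_{ij}$.

**Definition 2 (Server communication load).** $R_{\rm server}$ is the largest number of symbols that the server receives in any execution.

These definitions extend the loads of [1] to interactive schemes, with message lengths in place of entropies.

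## III. Preliminaries

### A. Multi-Krum Algorithm

For $i\in\mathcal P$, let $\mathrm{sc}(i)$ be the sum of the $n$ smallest values of $\|\mathbf x_i-\mathbf x_j\|^2$ over $j\in\mathcal P$, including $j=i$. Multi-Krum selects the $m$ smallest scores. We allow some slack.

**Definition 3.** A set $\mathcal U\subseteq\mathcal P$ of size $m$ is *admissible* if $\mathrm{sc}(i)\le\frac32\mathrm{sc}(j)$ for all $i\in\mathcal U$ and $j\in\mathcal P\setminus\mathcal U$.

The next lemma adapts the analysis of exact multi-Krum by Bareilles et al. [15], which extends that of Krum in [16].

**Lemma 1.** *Let $m\le n$ and $A<n$. Suppose that $\mathcal P$ has at least $n$ honest members and at most $A$ others. For any $\mathbf v$, let $E$ be the sum of $\|\mathbf x_i-\mathbf v\|^2$ over the honest members. If $\mathcal U$ is admissible, then $\|\boldsymbol\Sigma/m-\mathbf v\|^2\le 8E/(n-A)$.*

*Proof.* Take a set $\mathcal J$ of $n$ honest members. Their mean score is at most $\frac1n\sum_{i,j\in\mathcal J}\|\mathbf x_i-\mathbf x_j\|^2\le2E$. So a set $\mathcal U'$ of $m$ smallest scores has mean score at most $2E$. Pairing $\mathcal U\setminus\mathcal U'$ with $\mathcal U'\setminus\mathcal U$ shows that $\mathcal U$ has mean score at most $3E$.

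At least $n-A$ terms of $\mathrm{sc}(i)$ involve honest users $j$. Minkowski's inequality over these terms gives
$$\sqrt{n-A}\,\|\mathbf x_i-\mathbf v\|\le\sqrt{\mathrm{sc}(i)}+\sqrt E.$$
Average over $i\in\mathcal U$, and use concavity of the square root and $(1+\sqrt3)^2<8$. ∎

### B. Random Sketches

Fix an integer $1/\epsilon\ge25$ and put $k=5\kappa/\epsilon^2$. Consider a matrix $S$ with $k$ rows and independent entries equal to $1,0,-1$ with probabilities $\frac16,\frac23,\frac16$. Achlioptas [17] proves that, for fixed $\mathbf v$, the value $3\|S\mathbf v\|^2/k$ lies in $(1\pm\epsilon)\|\mathbf v\|^2$ except with probability at most $2e^{-k(\epsilon^2/4-\epsilon^3/6)}\le2e^{-\kappa}$.

Let $S_1$ and $S_2$ be independent such matrices, with $L/K$ and $kK$ columns. Put
$$\Phi=S_2(I_K\otimes S_1).$$
The entries of $\Phi$ have absolute value at most $k$. Let $M$ be the least power of two exceeding $kLB$.

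Part (a) below prevents Byzantine users from exploiting wrap-around modulo $p$. It follows the approximate range proofs of lattice cryptography; see [18].

**Lemma 2.** *Fix at most $N$ vectors $\mathbf x_i\in\mathbb F_p^L$. Except with negligible probability:*

*(a) if $\|\Phi\mathbf x_i \bmod p\|_\infty\le M$, then $\|\mathbf x_i\|_\infty\le4M$;*

*(b) over the integers, $9k^{-2}\|\Phi(\mathbf x_i-\mathbf x_j)\|^2\in(1\pm\epsilon)^2\|\mathbf x_i-\mathbf x_j\|^2$ for all $i,j$.*

*Proof.* Suppose that $|v_t|>2M'$. In one entry of $S\mathbf v$, condition on the contribution $u$ of the other coordinates. If $|u|\le M'$ modulo $p$, then $|u\pm v_t|>M'$ modulo $p$. Whether or not $|u|\le M'$, the entry is thus bounded by $M'$ with probability at most $2/3$. All $k$ entries are so bounded with probability at most $(2/3)^k$. For (a), apply this to $S_1$ with $M'=2M$, and then to $S_2$ with $M'=M$. For (b), apply [17] to the $K$ parts of each difference, and then to $S_2$. A union bound finishes the proof. ∎

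### C. Computing on Committed Shares

Fix distinct nonzero $\alpha_1,\dots,\alpha_N\in\mathbb F_p$, and assume $n>2T$. A *sharing of degree* $d<n$ consists of a scalar or vector polynomial $F$, a scalar blinding polynomial $\tilde F$, both of degree at most $d$, and published commitments $C_b=\mathrm{Com}(F_b;\tilde F_b)$ to their coefficients. The share of user $j$ is $(F(\alpha_j),\tilde F(\alpha_j))$. A claimed share is *valid* if it opens $\prod_bC_b^{\alpha_j^b}$. Linear combinations of sharings are formed locally.

We use four operations on scalar sharings. They combine Pedersen's verifiable sharing [13], Damgård–Nielsen multiplication [19], and a check in the style of triple sacrificing [20].

- **Deal.** The dealer picks $\tilde F$ uniformly, publishes the commitments, and sends the shares. Users without a valid share publish a complaint, and the dealer publishes their shares. The dealing fails if anything the dealer must publish is missing or invalid. To deal a *value*, it uses a uniform $F$ of degree at most $T$ with that value at $0$.
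- **Open.** All users send their shares of a degree-$T$ sharing to one receiver, or publish them. Any $T+1$ valid shares give $F(0)$.
- **Random.** Every user deals a uniform polynomial of the required degree. An $(n-T)\times n$ Vandermonde matrix, applied to the first $n$ successful dealings, gives $n-T$ random sharings.
- **Multiply.** Given degree-$T$ sharings $a,b$, take unused random sharings $u,r,e,z'$ of degrees $T,T,2T-1,2T$, and put $z(x)=r(x)+xe(x)$.
  1. User $j$ publishes $c_j=(ab+z)(\alpha_j)$ and $c'_j=(ub+z')(\alpha_j)$.
  2. The server broadcasts a uniform $\rho\in\mathbb F_p$.
  3. User $j$ publishes its share of $\rho a+u$, with value $v_j$, and its share of $v_jb+\rho z+z'$. It is accepted if both are valid and the second has value $\rho c_j+c'_j$.
  4. From $2T+1$ accepted users, the server interpolates $c=ab+z$ and broadcasts $c(0)$. The output is the sharing $c(0)-r$.

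Suppose that, when a dealing ends, all active honest users hold valid shares. Interpolate the shares of the first $d+1$ of them, and call the result the *committed polynomial*.

**Lemma 3.** *Except with negligible probability, every valid share seen by an honest user or the server agrees with the committed polynomials, and every Open and Multiply returns the correct result.*

*Proof.* Inverting the Vandermonde system in the exponent shows that a committed polynomial, with its interpolated blinding, opens every $C_b$. The same then holds for linear combinations. A valid share that disagrees would give a second opening, which an efficient algorithm running all parties would find. The reliable users supply $n\ge2T+1$ valid shares, so both operations finish and Open is correct. An accepted user in Multiply satisfies
$$\rho\,[c_j-(ab+z)(\alpha_j)]+[c'_j-(ub+z')(\alpha_j)]=0.$$
Both brackets are fixed before $\rho$ is drawn. Hence a wrong $c_j$ is accepted with probability at most $1/p$. Finally, $c(0)-r(0)=a(0)b(0)$. ∎

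## IV. The Proposed Scheme

Choose a number of segments $G\ge1$. After zero-padding, assume that $s=L/(KG)$ is an integer. A *discarded* user is excluded from the selection, but continues to hold and process the shares of others.

**1) Quantization and Partitioning:** User $i$ computes $\mathbf x_i$ and cuts it into parts $\mathbf x_{i,1},\dots,\mathbf x_{i,K}$. It will share the polynomial
$$\mathbf F_i(x)=\sum_{b=1}^K\mathbf x_{i,b}x^{b-1}+\sum_{t=1}^{\bar T}\mathbf z_{i,t}x^{K+t-1},\tag{1}$$
of degree at most $n-1$. Its $L/K$ coordinates form $G$ segments of length $s$.

**2) Secret Sharing with Dispute Control:** Following [21], user $i$ has a public set $\Delta_i$, initially empty, whose members take zero as their share. It treats its segments in order. For the current segment, it draws the noise coefficients and the blinding polynomial uniformly, subject to all shares of $\Delta_i$ being zero. It publishes the $n$ commitments and sends the other shares.

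Users outside $\Delta_i$ without a valid share publish a complaint. If there are complaints, their authors join $\Delta_i$, and this segment alone is shared again with fresh randomness. User $i$ is discarded if its commitments are missing, if zero is not a valid share for a current member of $\Delta_i$, or if $|\Delta_i|>A$.

**3) Sharing the Sketches:** The server broadcasts a fresh seed, which is expanded into $S_1$ and $S_2$. User $i$ deals the $kn$ entries of the coefficients of $S_1\mathbf F_i(x)$. It also deals the $\log_2(2M)$ binary digits of each entry of $\Phi\mathbf x_i+M\mathbf 1$. It is discarded if a dealing fails. Let $\mathbf f_i(x)$ be the polynomial whose coefficients are the values actually dealt.

**4) Verification:** For each $i$ and $j$, the vector $\mathbf f_i(\alpha_j)$ is opened to user $j$ only. User $j$ publicly accuses $i$ if this vector differs from $S_1\mathbf F_i(\alpha_j)$. This is a linear fingerprint check, as in [22]. The server handles accusations one at a time, skipping those against discarded users:

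- User $j$ names a coordinate where the vectors differ, and that coordinate of $\mathbf f_i(\alpha_j)$ is opened publicly.
- User $i$ publishes the contribution of each of the $G$ segments to that coordinate of $S_1\mathbf F_i(\alpha_j)$. It is discarded unless these numbers sum to the opened value.
- Otherwise, user $j$ names a segment with a wrong number and sends its share of that segment to the server. If the share is valid and contradicts the number, $i$ is discarded. If not, all remaining accusations by $j$ are ignored.

**5) Range Check:** For every dealt digit $\beta$, the users compute and open $\beta(\beta-1)$. They also open the difference between the vector encoded by the digits of user $i$ and $S_2\mathbf y_i+M\mathbf 1$, where $\mathbf y_i$ stacks the first $K$ coefficients of $\mathbf f_i$. User $i$ is discarded if any of its results is nonzero. The users that remain form $\mathcal P$.

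**6) Outlier Detection:** The server broadcasts independent uniform weights
$$\theta_i\in\{1+\epsilon u/4: u=0,\dots,1/\epsilon-1\}.$$
Let $\widehat{\mathrm{sc}}(i)$ be the score computed from the sketches $\Phi\mathbf x_j$, $j\in\mathcal P$. Let $\mathcal U$ consist of the $m$ users with the smallest $\theta_i\widehat{\mathrm{sc}}(i)$, with ties broken by index. The users evaluate a Boolean circuit for $\mathcal U$ on the shared digits, using $\mathrm{NAND}(a,b)=1-ab$. They open only the indicator of $\mathcal U$.

**7) Recovering the Aggregation:** For each segment, the server asks $n$ users for their shares of $\sum_{i\in\mathcal U}\mathbf F_i$. A user that fails to return a valid share is replaced and never asked again. The server interpolates, reads $\boldsymbol\Sigma$ from the first $K$ coefficients, and moves the model by $-\delta_t\hat{\mathbf g}$, where $\delta_t$ is the learning rate.

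**Remark 1.** An approximation can leak information that the exact value does not [23]. The weights $\theta_i$ control this effect. Let $\mathcal U^*$ be the set obtained in Step 6 from the exact values $\theta_i\,\mathrm{sc}(i)$. It depends on the updates only through their pairwise distances. We show below that $\mathcal U=\mathcal U^*$ with probability $1-O(N\epsilon)$.

## V. Analysis of the Proposed Scheme

### A. Main Results

**Theorem 1.** *Let $N\ge A+D+\max(2T,A)+1$, $1\le m\le n$, and $p>16k^2L^2NB$. Under the DL assumption, `SketchSecAgg` has the following properties.*

- *Except with negligible probability, it is correct and $\mathcal U$ is admissible.*
- *Every rule that averages an admissible set satisfies*
$$\mathbb E\|\hat{\mathbf g}-\mathbf g\|^2\le\eta_0^2\sigma_q^2,\qquad \eta_0^2=\frac{8(N-A)}{N-2A-D}.\tag{2}$$
*Such a rule is $(\gamma,A)$-Byzantine resilient wherever $\eta_0\sigma_q\le\|\mathbf g\|\sin\gamma$ with $0\le\gamma<\pi/2$. If $\nabla\mathfrak L$ is $\lambda$-Lipschitz, $\delta_t\le1/\lambda$, and the initial cost is $\mathfrak L_0$, then over any finite number of iterations it gives*
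$$\frac{\sum_t\delta_t\,\mathbb E\|\mathbf g_t\|^2}{\sum_t\delta_t}\le\frac{2\mathfrak L_0}{\sum_t\delta_t}+\eta_0^2\sigma_q^2.\tag{3}$$
- *The privacy constraint holds, and the simulation is exact if the only faults are silent users. If the simulator's answer is computed from $\mathcal U^*$ instead of $\mathcal U$, the statistical distance is at most $23N\epsilon$ plus a negligible term.*

*With $W=NG+N^3k(\log p)^2/n$, the loads satisfy*
$$R_{\rm user}\le\Big(1+\frac AG\Big)\frac NKL+O(W),\qquad R_{\rm server}\le\Big(1+\frac AG\Big)\Big(1+\frac{\bar T}K\Big)L+O(NW).$$
*These bounds include all commitments. Apart from the model, the server broadcasts $O(NW)$ symbols.*

The lower bounds need only weak forms of our goals. In a *clean execution*, $A+D$ users are silent from the start. The other $n$ users, forming a set $\mathcal L$, follow the protocol with independent updates.

Let $V_{\mathcal T}$ be the view of a set $\mathcal T$, including the public string and the broadcasts. Let $V_0$ consist of the public string, the broadcasts, and all messages to the server. Assume $L\ge N$, let $\mathbf e_j$ be the $j$th unit vector, and put
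$$b_0=\lceil B/(20\sqrt L)\rceil,\qquad \mathcal C=\{0,\dots,b_0-1\}^L.$$

**Definition 4.** A scheme is *$(\zeta,\Lambda)$-secure* if every clean execution satisfies the following.

(a) If $m$ updates lie in $\mathcal C$ and every other $j\in\mathcal L$ holds the outlier $B\mathbf e_j$, the server outputs the sum of those $m$ updates with probability at least $1-\zeta$.

(b) For every $\mathcal T\subset\mathcal L$ of size $T$, with $\mathcal H=\mathcal L\setminus\mathcal T$,
$$I(\mathbf x_{\mathcal H};V_{\mathcal T})\le\Lambda,\qquad I(\mathbf x_{\mathcal H};V_{\mathcal T},V_0)\le L+\Lambda.$$

The term $L$ accounts for the aggregate, and $\Lambda=O(N^2)$ allows all distances to leak. For $m=n$, condition (a) involves no outliers and only asks for the sum. Put
$$\xi=1-\log_pb_0+\zeta+(\Lambda+1)/L.$$

**Theorem 2.** *Let $A\le T$, $n>2T$, $T<m\le n$, and $\mu=\min(m,K)$. Every $(\zeta,\Lambda)$-secure scheme, with any number of rounds, has*
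$$R_{\rm server}\ge(1-\xi)\Big(1+\frac TK\Big)L,\qquad R_{\rm user}\ge(1-2\xi)\Big(1+(N-1)\frac{\mu-1}{K-1}\Big)\frac LK.$$
*`SketchSecAgg` is $(\zeta,N)$-secure with negligible $\zeta$.*

**Remark 2.** Let $\kappa\to\infty$ with $A/G\to0$ and $NW=o(L)$. Take $B$ as large as Theorem 1 permits. Then $p/b_0$ is polynomial in $\kappa$, so $\xi\to0$ for every scheme with $\zeta\to0$ and $\Lambda=o(L)$. For $A\le T$ and $m\ge K$, the two theorems match. The optimal loads are
$$R_{\rm user}\sim\frac{N}{N-A-D-T}\,L,\qquad R_{\rm server}\sim\frac{N-A-D}{N-A-D-T}\,L,$$
and they are attained simultaneously.

The last result shows that $O(L)$ loads cannot in general be reached with exact distances.

**Theorem 3.** *Let $n>2T$. Consider $(\zeta,\Lambda)$-secure schemes with $\xi\to0$ and $\zeta L\to0$. Suppose that in every clean execution the server also outputs all pairwise distances, exactly, with probability at least $1-\zeta$. Then*
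$$R_{\rm user}\ge\Big(1-\frac1T-o(1)\Big)\frac{N-1}{2(n-2T)}\,L.$$

*Proof of Theorem 1.* We treat the three goals in turn and then count symbols.

**1) Correctness:** Work on the event of Lemma 3. In Step 2, a reliable dealer receives complaints only from Byzantine users, so it is kept. For every dealer that is kept, each active honest user holds a valid share of each segment. This defines a committed polynomial $\mathbf F_i$, whose first $K$ coefficients define $\mathbf x_i$. For an honest dealer, this is its true update.

These vectors are fixed before the seed is drawn. An algorithm running all parties can compute them and test the conclusions of Lemma 2 efficiently. Those conclusions therefore hold for the pseudorandom $\Phi$ too, except with negligible probability.

In Step 4, a reliable dealer publishes correct numbers, which no valid share contradicts. Now suppose that a reliable user accuses $i$. Numbers that sum to the opened value cannot all be correct, so $i$ is discarded and the accuser is never ignored. Hence, for every $i$ that remains, $\mathbf f_i$ and $S_1\mathbf F_i$ agree at $n$ points. Their degrees are below $n$, so they are equal.

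Reliable users pass Step 5, because $\|\Phi\mathbf x_i\|_\infty\le kLB<M$. For any $i\in\mathcal P$, the digits encode $\mathbf u_i+M\mathbf 1$, where $\mathbf u_i\equiv\Phi\mathbf x_i\pmod p$ and $\|\mathbf u_i\|_\infty\le M$. Lemma 2(a) gives $\|\mathbf x_i\|_\infty\le4M\le8kLB$. Over the integers, therefore,
$$\|\Phi\mathbf x_i\|_\infty\le8k^2L^2B<p/2,\qquad\|\boldsymbol\Sigma\|_\infty\le8kLNB<p/2.$$
So $\mathbf u_i$ is the integer sketch, and the sum does not wrap around.

A score is a minimum of sums of squared distances. Lemma 2(b) thus gives $9k^{-2}\widehat{\mathrm{sc}}(i)\in(1\pm\epsilon)^2\mathrm{sc}(i)$. With $\chi=(1+\epsilon)^2/(1-\epsilon)^2$, we obtain
$$\theta_i\,\mathrm{sc}(i)\le\chi\,\theta_j\,\mathrm{sc}(j)\qquad(i\in\mathcal U,\ j\in\mathcal P\setminus\mathcal U).\tag{4}$$
Since $\frac54\chi<\frac32$, the set $\mathcal U$ is admissible. In Step 7, the reliable users ensure that $n$ valid shares of each segment are found. These determine $\boldsymbol\Sigma$.

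**2) Robustness against Byzantine Adversaries:** By regarding some fixed honest users as Byzantine, we may assume that exactly $N-A$ users are honest. Lemma 1 with $\mathbf v=q\mathbf g$ then gives (2). Hence $\|\mathbb E\hat{\mathbf g}-\mathbf g\|\le\eta_0\sigma_q$, which implies the inner-product condition.

The lemma also gives $\|\hat{\mathbf g}\|\le\|\mathbf g\|+\sqrt8\sum_i\|\mathbf x_i/q-\mathbf g\|$, summed over honest users. The moment condition follows from Minkowski's inequality and $\|\mathbf g\|^r\le\mathbb E\|\mathbf x_i/q\|^r$. Finally, smoothness gives
$$\mathfrak L_{t+1}\le\mathfrak L_t-\delta_t\langle\mathbf g_t,\hat{\mathbf g}_t\rangle+\tfrac{\delta_t}2\|\hat{\mathbf g}_t\|^2=\mathfrak L_t-\tfrac{\delta_t}2\|\mathbf g_t\|^2+\tfrac{\delta_t}2\|\hat{\mathbf g}_t-\mathbf g_t\|^2.$$
Taking expectations and summing proves (3).

**3) Privacy Constraint:** Fix all updates, and call the users outside $\mathcal T$ *outsiders*. Choose $\mathcal T\subseteq\mathcal S\subseteq\bar{\mathcal S}\subseteq[N]$ with $|\mathcal S|=T$ and $|\bar{\mathcal S}|=\bar T$. Extend the view by the values of all scalar sharings on $\mathcal S$ and of all ramp sharings on $\bar{\mathcal S}$.

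The simulator runs the coalition, so it knows every polynomial committed by a member of $\mathcal T$. We show that it can sample each further item with the correct conditional distribution, as long as no failure of Lemma 3 has occurred.

- *Commitments.* Write $h_t=h_0^{\omega_t}$. An outsider's commitments encode $\tilde F+\langle\boldsymbol\omega,F\rangle$. This polynomial is independent of $F$ and uniform, subject in Step 2 to vanishing on $\Delta_i$. The simulator samples it. The blinding value of any valid share is determined by the share's value and the commitments, so we may ignore blinding values below.

- *Shares dealt by outsiders.* In (1), the map from the noise coefficients to the values on $\bar{\mathcal S}$ is an affine bijection. Only members of $\mathcal T$ complain about an active outsider. In each attempt, the values on $\bar{\mathcal S}$ are therefore zero on $\Delta_i$ and independently uniform elsewhere. Likewise, a scalar dealing is uniform on $\mathcal S$, and answers to complaints repeat known values. A dealer that has fallen silent answers nothing.

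- *Multiplications.* In Random, at least $n-T$ of the $n$ dealers are outsiders, and any $n-T$ columns of the matrix are independent. Given their values on $\mathcal S$, the outputs are thus independent and uniform. They remain so until they are used. In Multiply, the pairs $(r,e)$ with given values on $\mathcal S$ correspond bijectively to the polynomials $z$ of degree at most $2T$ with the resulting values there. The masks $z,z',u$ therefore make $c=ab+z$, $c'=ub+z'$ and $\rho a+u$ successively uniform, subject to their degrees and their known values on $\mathcal S$. Outsiders publish only evaluations of these polynomials and of $\rho c+c'$.

- *Openings.* A degree-$T$ polynomial is determined by its values at $0$ and on $\mathcal S$, so it suffices to know the opened value. For an outside dealer $i$, the value opened to $j\in\mathcal T$ in Step 4 is $S_1\mathbf F_i(\alpha_j)$, and the values in Step 5 are zero. For a dealer in $\mathcal T$, all values are known. The opening in Step 6 is $\mathcal U$.

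- *Accusations.* An outsider is accused only by some $j\in\mathcal T$, and everything then disclosed is a function of $\mathbf F_i(\alpha_j)$. An outsider accuses only members of $\mathcal T$, whose polynomials are known.

- *Aggregation.* The server's requests depend only on who has failed to answer correctly. If the server is in the coalition, the polynomial $\sum_{i\in\mathcal U}\mathbf F_i$ is determined by $\boldsymbol\Sigma$ and its values on $\bar{\mathcal S}$.

The real and simulated views can therefore be coupled to agree unless Lemma 3 fails. It cannot fail if the only faults are silent users.

It remains to compare $\mathcal U$ with $\mathcal U^*$. Put $v_i=\theta_i\,\mathrm{sc}(i)$, and let $t_i$ be the $m$th smallest of the values $v_j$ with $j\ne i$. If the sets differ, take $i\in\mathcal U^*\setminus\mathcal U$ and $j\in\mathcal U\setminus\mathcal U^*$. By (4),
$$v_i\le t_i\le v_j\le\chi v_i.$$
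Here $v_i>0$. Otherwise both users would have exact and sketched scores zero, and both rankings would order them by index.

The weight $\theta_i$ is independent of $t_i$ and $\mathrm{sc}(i)$. The inequalities confine it to an interval of length at most $\frac54(\chi-1)$. This contains at most $5(\chi-1)/\epsilon+1<23$ of its values, each of probability $\epsilon$. A union bound over $i$ gives $23N\epsilon$.

### B. Communication Loads in `SketchSecAgg`

We first count messages of length $s$. Each repetition in Step 2 enlarges $\Delta_i$, so a user makes at most $G+A$ attempts. In Step 4, an honest user sends at most $A$ segments, since each one discards a Byzantine dealer. In Step 7, it sends at most $G$. Each of its $N$ links thus carries at most $G+A$ segments, for a total of $(1+A/G)NL/K$ symbols.

Each segment that the server receives in Step 4 either discards a Byzantine dealer or ends the accusations of a Byzantine user. There are at most $2A$ of these. Step 7 delivers $nG$ valid segments and at most $A$ invalid ones. Since $n\ge3$, the total is at most
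$$(nG+3A)s\le(1+A/G)\,nL/K.$$
These counts can be exceeded only if Lemma 3 fails, and we let the server halt before that happens.

Now consider the short messages. In Step 2 and in the at most $2N$ accusations handled, they amount to $O(N(G+N))$ symbols per user. The other dealings and openings of Steps 3–5 cost $O(Nk(N+\log p))$ per user.

The circuit of Step 6 squares and adds $O(N^2k)$ integers of $O(\log p)$ bits. It also sorts $N+1$ lists, with $O(N\log^2N)$ comparisons each [24]. Together with Step 5, this takes $O(N^2k\log^2p)$ multiplications. One call to Random costs $O(N)$ symbols per user and yields more than $n/2$ sharings, so a multiplication costs $O(N/n)$ per user. Short messages therefore total $O(W)$ per user, and the server receives and broadcasts $O(NW)$. This completes the proof of Theorem 1. ∎

### C. Lower Bounds on the Communication Loads

We use the standard *rectangle property*. Partition the parties into groups with independent inputs and coins. These remain independent given the public string and all messages between different groups. The reason is that consistency with a transcript is a separate condition on each group.

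*Proof of Theorem 2.* As in [5], we bound the traffic among non-colluding users and then average over coalitions. Put $H_0=L\log_pb_0$ and $\phi=\zeta L+1$, so that $H_0-\Lambda-\phi=(1-\xi)L$.

Fix $\mathcal L$ and a subset $\mathcal U_0$ of size $m$. Give its members independent uniform updates from $\mathcal C$, and give every other $j\in\mathcal L$ the update $B\mathbf e_j$. Let $\boldsymbol\Sigma\in\mathbb F_p^L$ be the sum over $\mathcal U_0$. Given $V_0$, the server's coins are independent of the updates. Fano's inequality therefore yields
$$H(\boldsymbol\Sigma\mid V_0)\le\phi.\tag{5}$$
Split $\mathcal L$ into $\mathcal T$ and $\mathcal H$, of sizes $T$ and $K$.

*Links to the server.* Let $X_j$ be everything user $j$ sends to the server. Since $m>T$, the set $\mathcal U_0$ meets $\mathcal H$. The sum over $\mathcal U_0\cap\mathcal H$ has entropy at least $H_0$, and the other terms of $\boldsymbol\Sigma$ belong to $V_{\mathcal T}$. So $H(\boldsymbol\Sigma\mid V_{\mathcal T})\ge H_0-\Lambda$. The view $V_{\mathcal T}$ determines all message lengths, and together with $X_{\mathcal H}$ it determines $V_0$. By (5),
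$$\sum_{j\in\mathcal H}\mathbb E|X_j|\ge H(X_{\mathcal H}\mid V_{\mathcal T})\ge(1-\xi)L.\tag{6}$$
Averaging over $\mathcal H\subset\mathcal L$, with $\mathcal U_0$ fixed, gives $R_{\rm server}\ge(1-\xi)nL/K$.

*Links between users.* Given any $K$-set $\mathcal H\subset[N]$, choose $\mathcal L\supset\mathcal H$ and $\mathcal U_0$ with $|\mathcal U_0\cap\mathcal H|=\mu$. Let $V=(V_{\mathcal T},V_0)$, and let $Y$ collect the messages inside $\mathcal H$. Apply the rectangle property with each member of $\mathcal H$ as a group, and with $\mathcal T$ and the server as one more group. It shows that the updates of $\mathcal H$ are independent given $(V,Y)$.

A sum of independent terms has at least the entropy of each term. So (5) gives $H(\mathbf x_i\mid V,Y)\le\phi$ for every $i\in\mathcal U_0\cap\mathcal H$. On the other hand, Definition 4(b) gives $H(\mathbf x_{\mathcal H}\mid V)\ge\mu H_0-L-\Lambda$. Since $\mu\ge2$,
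$$\sum_{i\ne j\in\mathcal H}c_{ij}\ge H(Y\mid V)\ge\mu(H_0-\phi)-L-\Lambda\ge(\mu-1)(1-2\xi)L.\tag{7}$$

Now average over all $K$-sets $\mathcal H\subset[N]$. By (7), the mean of $c_{ij}$ over ordered pairs of users is at least $(1-2\xi)(\mu-1)L/(K(K-1))$. By (6), the mean of $c_{i0}$ is at least $(1-\xi)L/K$. This proves the bound on $R_{\rm user}$.

*Security of the proposed scheme.* In a clean execution, $\mathcal P=\mathcal L$. Condition (a) is immediate if $m=n$, so suppose there are $u=n-m\ge1$ outliers. Vectors of $\mathcal C$ have norms and mutual distances at most $B/20$. Their scores are thus at most $(1.05^2u+m/400)B^2$, while each outlier scores at least $(0.95^2m+2u-2)B^2$. For $m\ge2$, the second number exceeds $3/2$ times the first. No admissible set contains an outlier, which proves (a).

For (b), the exact simulator learns about $\mathbf x_{\mathcal H}$ only through $\mathcal U$ and, with the server, $\boldsymbol\Sigma$. Their entropies are at most $N$ and $L$. ∎

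*Proof of Theorem 3.* The three-way partition below is the method of Damgård, Larsen and Nielsen [25].

We first bound the entropy of independent $X,Y\in\mathbb F_p^L$ with $\Pr[\langle X,Y\rangle\ne c]=\pi$ for a constant $c$. Call $y$ good if $\Pr[\langle X,y\rangle\ne c]\le\sqrt{\pi/L}$. Let $d$ be the dimension of the span of the good vectors. By Markov's inequality, $Y$ lies in this span except with probability $\sqrt{\pi L}$. By a union bound over a basis of good vectors, $X$ lies in an affine space of dimension $L-d$ except with probability $\sqrt{\pi L}$. Hence
$$H(X)+H(Y)\le L+2L\sqrt{\pi L}+2.\tag{8}$$

Split $\mathcal L$ into $\mathcal T_1,\mathcal T_2,\mathcal M$, of sizes $T,T,n-2T$. Give independent uniform updates from $\mathcal C$ to all of $\mathcal T_1$ and to one user $j\in\mathcal T_2$. All others hold zero. Since $\mathcal M$ is nonempty, the distances give the server an estimate $\hat c_i\in\mathbb F_p$ of $\langle\mathbf x_i,\mathbf x_j\rangle$ for each $i\in\mathcal T_1$, with error probability at most $\zeta$.

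Let $\Pi$ consist of the public string and all messages between $\mathcal T_1$ and the other parties. By the rectangle property, $\mathbf x_i$ and $\mathbf x_j$ are independent given $(\Pi,\hat c_i)$. Since $V_{\mathcal T_1}$ determines $\Pi$,
$$H(\mathbf x_j\mid\Pi,\hat c_i)\ge H_0-\Lambda-1\ge(1-\xi)L.$$
Apply (8) conditionally and use Jensen's inequality. This gives
$$H(\mathbf x_i\mid\Pi)\le\xi L+2L\sqrt{\zeta L}+3=o(L).$$
Thus $I(\mathbf x_{\mathcal T_1};\Pi)\ge(1-o(1))TL$.

The transcript $\Pi$ is determined by $(V_{\mathcal T_2},V_0)$ and the messages between $\mathcal T_1$ and $\mathcal M$. The former contributes at most $L+\Lambda$ to this information. So the values $c_{ij}$ of the $2T(n-2T)$ directed links between $\mathcal T_1$ and $\mathcal M$ sum to at least $(T-1-o(T))L$. Averaging over all choices of the three sets completes the proof. ∎

### D. Comparison with `ByzSecAgg` [1]

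*Parameters.* Theorem 1 of [1] requires $N\ge2A+D+\max(2K_0+2T-1,m+3)$, which implies our conditions on $N$ and $m$. Its field has $p\ge\max(2^{2\kappa},B^2)\ge2^\kappa B$, which meets our field condition for large $\kappa$.

*Loads.* Since $K\ge2K_0$, our leading per-user coefficient is smaller by a factor of at least four whenever $K_0\ge2$, and by a factor of $K$ when $K_0=1$. If $A\le T$, then $K>n/2>(N-D)/3$. Our coefficients are then below $3N/(N-D)$ per user and below $2$ at the server. In contrast, for $n=2T+1$ and $T\ge2$, Theorem 3 shows that exact distances cost $\Omega(NL)$ per user. Table II gives two examples, the first of which is the setting evaluated in [1].

**Table II.** Leading coefficients (per user, server), with the largest permitted $K_0$.

| $(N,A,T,D)$ | `ByzSecAgg` | `SketchSecAgg` |
|---|---|---|
| $(1000,100,100,200)$ | $(10,\ 2.5)$ | $(1.67,\ 1.17)$ |
| $(1001,100,300,200)$ | $(1001,\ 501)$ | $(2.50,\ 1.75)$ |

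For $G=O(N)$ and $n=\Omega(N)$, our additive terms are the $O(N^2)$ and $O(N^3)$ terms of [1] multiplied by $k\log^2p$. This factor is large, so the table describes the limit of long updates.

*Resilience.* In the range of [1], $N-2A-D\ge4$. Hence $\eta_0^2\le2(N-A)\le\eta(N,A)^2$, where $\eta(N,A)$ is the constant used there, and our noise condition is weaker.

The almost-sure convergence statement of [1] imposes its noise condition at every model. For fixed $q$, this bounds $\|\nabla\mathfrak L\|$ away from zero. No differentiable nonnegative cost has that property, since $\|\nabla\mathfrak L\|<c$ at a minimizer of $\mathfrak L(\mathbf w)+c\sqrt{1+\|\mathbf w\|^2}$, for any $c>0$. We therefore state convergence in the form (3).

*Privacy.* `ByzSecAgg` gives the server all pairwise distances, and its commitments need a trusted authority. Here a coalition learns only the $N$-bit set $\mathcal U$ besides the aggregate, even with unlimited computation after the protocol ends. For $\epsilon=o(1/N)$, that set is, up to vanishing error, a randomized function of the distances that [1] discloses.

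## VI. Conclusion

`SketchSecAgg` moves outlier detection to verified sketches, so that long updates are only ever combined linearly. For $A\le T$, $m\ge K$ and fine quantization, its loads match our lower bounds in their leading constants. The optimal constants for $A>T$, for small $m$, and for coarse quantization remain open. So does the question of reaching the same loads in a constant number of rounds.
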